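# On the exact distance between two copula-based conditional quantile estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

A fitted copula and the empirical margins give two estimators of a conditional quantile: a weighted quantile regression estimator and a plug-in estimator. Rémillard, Nasri and Bouezmarni showed, under regularity conditions, that their errors have the same limit at the scale $n^{-1/2}$. We determine how far apart they are. If the fitted conditional copula density is log-concave, they are equal or adjacent order statistics, for every sample size and level. Under a variation condition met by several usual families, their ranks differ by a bounded amount. For densities that are smooth inside the unit interval, we give a necessary and sufficient condition for first-order equivalence. For regular copulas fitted from ranks, $n$ times the difference has a non-Gaussian limit at levels satisfying an irrationality condition. Outside degenerate cases, its standardized maximum over a compact interval of levels grows like $\log n$, with Gumbel fluctuations. Under further smoothness and moment conditions, we compute the $n^{-2}$ difference between the mean integrated squared errors, which need not favor the plug-in estimator.

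*Keywords:* Conditional quantile function, copula, order statistics, spacings, second-order asymptotics

## 1. Introduction

A copula model describes the conditional law of a response $Y$ given covariates $\mathbf X=(X_1,\ldots,X_d)$ without restricting the margins. Noh et al. [14] used this to estimate conditional quantiles by a quantile regression weighted with the copula density. Kraus and Czado [7] and Nasri and Bouezmarni [12] inverted the fitted conditional distribution function instead.

The closest work to ours is Rémillard et al. [16]. Their Theorem 3 states that the two quantile processes have the same Gaussian limit. Its proof shows that the difference of the estimators is $o_P(n^{-1/2})$ on compact sets of levels, provided that a Taylor expansion of the weights holds uniformly on $[0,1]$. The weighted estimator was extended to censored data by De Backer et al. [2] and to general estimating equations by Nagler and Vatter [11]. The plug-in estimator was extended to semicontinuous responses by Lyu et al. [8]. These are first-order results. To our knowledge, neither the true size of the difference nor the exact range of validity of the equivalence has been found.

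Both questions can be answered because the two estimators are order statistics, whose indices are obtained by inverting an integral and its Riemann sum. We use several classical ideas: the total positivity of log-concave kernels [6], Euler–Maclaurin expansions with endpoint singularities [13], the Fourier analysis of rounding [5], and the exponential representation of spacings [15]. For spacings at nonrandom indices, local limits are given by Nagaraja et al. [10], and Gumbel limits by Holst [4] and Mijatović and Vysotsky [9]. The difficulty here is that the indices depend on the whole sample and must be located to within one unit.

In Section 2, we compare the estimators for a fixed sample size. In Section 3, we characterize first-order equivalence and obtain the limit laws of the difference. We then compare the risks, in the spirit of Hodges and Lehmann [3], and check the assumptions for five copula families.

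## 2. The two estimators as order statistics

### 2.1. Definitions

Let $(Y_i,\mathbf X_i)$, $1\le i\le n$, be i.i.d., with continuous margins $F_0$ and $\mathbf F=(F_1,\ldots,F_d)$, and with copula $C_{\theta_0}$ of density $c$. Put $U_i=F_0(Y_i)$, $\mathbf V_i=\mathbf F(\mathbf X_i)$ and $m=n+1$. As in [16], the margins are estimated by the empirical distribution functions $F_{n0}$ and $\mathbf F_n$ with denominator $m$, and both methods use the same estimator $\theta_n$.

For $\eta=(\theta,\mathbf v)$, let $\mathfrak c_\eta$, $\mathcal C_\eta$ and $\Gamma_\eta$ be the density, distribution function and quantile function of $U$ given $\mathbf V=\mathbf v$ under $C_\theta$. We take $\mathfrak c_\eta$ to be positive and $C^1$ on $(0,1)$. Its values at $0$ and $1$ are understood as limits. Fix $\mathbf x$. The subscript $n$ stands for $\eta_n=(\theta_n,\mathbf F_n(\mathbf x))$, and the subscript is dropped at $\eta_0=(\theta_0,\mathbf F(\mathbf x))$. The conditional quantile function is thus $Q=F_0^{-1}\circ\Gamma$.

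The plug-in estimator is $Q_{n,sp}=F_{n0}^{-1}\circ\Gamma_n$. The weighted estimator $Q_{n,wqr}$ is the quantile function of the law with mass proportional to $\mathfrak c_n\{F_{n0}(Y_i)\}$ at $Y_i$. Set
$$a_j=\mathcal C_n(j/m),\qquad S_j=\frac1m\sum_{i=1}^j\mathfrak c_n(i/m),\qquad b_j=S_j/S_n .$$
Since $F_{n0}(Y_{(i)})=i/m$, we have
$$\begin{aligned}
Q_{n,sp}(\alpha)&=Y_{(k)},& k&=k(\alpha)=\min\{j:a_j\ge\alpha\}=\lceil m\Gamma_n(\alpha)\rceil,\\
Q_{n,wqr}(\alpha)&=Y_{(l)},& l&=l(\alpha)=\min\{j:b_j\ge\alpha\}.
\end{aligned}\tag{1}$$
By convention, $Y_{(0)}=Y_{(1)}$ and $Y_{(m)}=Y_{(n)}$. If a coordinate of $\mathbf F_n(\mathbf x)$ vanishes, all estimators are set to $Y_{(1)}$.

Write $\langle t\rangle$ for the fractional part of $t$. Integration by parts gives
$$\mathfrak c_n(i/m)-m(a_i-a_{i-1})=\int_{(i-1)/m}^{i/m}\langle mt\rangle\,\mathfrak c_n'(t)\,dt,\qquad 2\le i\le n.\tag{2}$$
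If $\mathfrak c_n'$ is integrable, this also holds for $i=1$ and $i=m$, so that
$$m(S_j-a_j)=\int_0^{j/m}\langle mt\rangle\mathfrak c_n'(t)\,dt,\qquad m(S_n-1)=\int_0^1\langle mt\rangle\mathfrak c_n'(t)\,dt-\mathfrak c_n(1).\tag{3}$$

### 2.2. Comparison for a fixed sample size

The first result is deterministic. It applies to any data without ties among the $Y_i$, and to any value of $\theta_n$.

**Theorem 1.**

(a) If $\mathfrak c_n$ is log-concave, then $k(\alpha)-1\le l(\alpha)\le k(\alpha)$ for all $\alpha\in(0,1)$.

(b) Suppose that
$$\int_0^u|\mathfrak c_n'|\le K\mathfrak c_n(u)\quad(u\le2/3),\qquad \int_u^1|\mathfrak c_n'|\le K\mathfrak c_n(u)\quad(u\ge1/3).\tag{4}$$
Then $|l(\alpha)-k(\alpha)|\le R$ for all $\alpha\in(0,1)$, where $R$ depends only on $K$.

*Proof.* (a) Let $f(t)=\mathfrak c_n(t/m)$ on $(0,m)$, and $f=0$ elsewhere. For integers $i<i'$ and $t\in[0,1]$, log-concavity gives
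$$f(i-t)f(i')\le f(i)f(i'-t),\qquad f(i)f(i'+t)\le f(i+t)f(i').$$
Integrate over $t$ and sum over $i\le j<i'$. The first inequality becomes $a_j(1-b_j)\le b_j(1-a_j)$. The second becomes $b_j(1-a_{j+1})\le a_{j+1}(1-b_j)$. Hence $a_j\le b_j\le a_{j+1}$, and (1) gives the claim.

(b) Some $u\in[1/3,2/3]$ has $\mathfrak c_n(u)\le3$. Therefore $\int|\mathfrak c_n'|\le6K$ and $\sup\mathfrak c_n\le3K+3$, and (3) gives $m|S_n-1|\le K_1:=9K+3$. Put $K_2=2K+2(K+1)K_1$ and $r=\lceil2(K+1)K_2\rceil$. We show that $R=6r$ works. We may assume $m\ge6r$, so that $1/2\le S_n\le2$.

By (4), $\mathfrak c_n(t)\le(K+1)\mathfrak c_n(u)$ for $t\le u\le2/3$. Let $1\le j\le m/2$ and $g=\mathfrak c_n(j/m)$. Then $a_j\le(K+1)g$, and $|S_j-a_j|\le Kg/m$ by (3). Consequently,
$$|b_j-a_j|\le\frac{K_2g}{m}\le\frac{rg}{2(K+1)m}\le\min(a_{j+r}-a_j,\;b_{j+r}-b_j).$$
Thus $a_j\le b_{j+r}$ and $b_j\le a_{j+r}$.

Replacing $\mathfrak c_n(u)$ by $\mathfrak c_n(1-u)$ preserves (4) and turns $(a_j,b_j)$ into $(1-a_{m-j},1-b_{m-j-1})$. Hence $b_{i-r-1}\le a_i$ and $a_{i-r}\le b_{i-1}$ for $m/2\le i\le n$. Altogether, $a_j\le b_{j+r+1}$ and $b_j\le a_{j+r+1}$ whenever $1\le j\le n-r-1$. This yields $|l-k|\le r+1$. □

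**Remark 1.** The largest uniform spacing is $O_P(\log n/n)$. So if, with probability tending to one, (4) holds with the same $K$ for all $\mathbf x$ in some set, then $F_0(Q_{n,wqr})-F_0(Q_{n,sp})=O_P(\log n/n)$, uniformly over that set and over the whole interval $0<\alpha<1$.

## 3. Asymptotic behavior of the difference

Set $\Delta_n=Q_{n,wqr}-Q_{n,sp}$, $\mathbb Q_{n,sp}=n^{1/2}(Q_{n,sp}-Q)$ and $\mathbb Q_{n,wqr}=n^{1/2}(Q_{n,wqr}-Q)$. The following assumption is in force throughout. It places no restriction on $\mathfrak c_\eta$ at the endpoints.

**(A1)** The density $f_0=F_0'$ is positive and continuous. For some closed ball $\mathcal N$ centered at $\eta_0$, the functions $\mathfrak c_\eta(u)$ and $\mathcal C_\eta(u)$ are $C^1$ on $(0,1)\times\mathcal N$. The pair $n^{1/2}(F_{n0}-F_0,\eta_n-\eta_0)$ converges weakly to a continuous centered Gaussian limit.

By the delta method, as in [16, Theorem 2], $\mathbb Q_{n,sp}$ then converges weakly on compact subintervals of $(0,1)$ to a continuous centered Gaussian process. We write this as $\mathbb Q_{n,sp}\rightsquigarrow\mathbb Q_{sp}$. Put $\mathfrak h(\alpha)=f_0\{Q(\alpha)\}\mathfrak c\{\Gamma(\alpha)\}=1/Q'(\alpha)$.

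### 3.1. First-order equivalence

With $j_0=\lfloor m/2\rfloor$, define the observable quantities
$$A_n=a_{j_0}-S_{j_0},\qquad B_n=1-S_n-A_n,\qquad p_n=\mathcal C_n(1/m)+1-\mathcal C_n(1-1/m).$$
The first two are the errors of the Riemann sum on the two halves of $(0,1)$. The third is the fitted mass of the two extreme cells.

**Theorem 2.** Assume (A1).

(a) $n^{1/2}\Delta_n\to0$ in probability, uniformly on compact sets, if and only if $|A_n|+|B_n|=o_P(n^{-1/2})$. Moreover, whenever $|A_n|+|B_n|=o_P(1)$, we have, uniformly on compact sets,
$$\Delta_n(\alpha)=\frac{(1-\alpha)A_n-\alpha B_n}{\mathfrak h(\alpha)}+o_P\big(|A_n|+|B_n|+n^{-1/2}\big).\tag{5}$$

(b) Suppose that, for some $\epsilon\in(0,1/2)$ and on each of $(0,\epsilon]$ and $[1-\epsilon,1)$, the functions $\mathfrak c_\eta$, $\eta\in\mathcal N$, either are all convex or have uniformly bounded variation. Then $\mathbb Q_{n,wqr}\rightsquigarrow\mathbb Q_{sp}$ if and only if $p_n=o_P(n^{-1/2})$.

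*Proof.* (a) Summing (2) between $j_0$ and $j$ gives $S_j=a_j-A_n+O_P(1/n)$, uniformly for $j/m$ in a compact subset of $(0,1)$. Also, $S_{l-1}<\alpha S_n\le S_l$. Hence, as long as $l/m$ and $\alpha$ stay in compact sets,
$$a_l=\alpha+(1-\alpha)A_n-\alpha B_n+O_P(1/n),\qquad a_k=\alpha+O_P(1/n).\tag{6}$$

Suppose that $A_n,B_n\to0$ in probability. Then $b_j-\mathcal C(j/m)\to0$ locally uniformly. By monotonicity, $l/m$ and $k/m$ both tend to $\Gamma(\alpha)$, locally uniformly. Asymptotic equicontinuity of the uniform quantile process gives $U_{(l)}-U_{(k)}=(l-k)/m+o_P(n^{-1/2})$. Now (5) follows from (6) and the mean value theorem, applied to $\mathcal C_n$ and to $F_0^{-1}$. This proves sufficiency.

Conversely, suppose that $\Delta_n(\alpha_i)\to0$ in probability at two distinct levels. Then $l(\alpha_i)/m\to\Gamma(\alpha_i)$, so (6) gives $(1-\alpha_i)A_n-\alpha_iB_n\to0$. These two linear forms are independent, hence $A_n,B_n\to0$. Thus (5) applies, and it yields
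$$|A_n|+|B_n|\le O_P(1)\{|\Delta_n(\alpha_1)|+|\Delta_n(\alpha_2)|\}+o_P(n^{-1/2}).\tag{7}$$
This proves necessity.

(b) On $(0,1/2]$, write $\mathfrak c_n=\varphi+\psi$, where $\varphi$ is convex, nonincreasing and zero beyond $\epsilon$, and $\psi$ has supremum and variation $O_P(1)$. In the convex case, take $\varphi=\{\mathfrak c_n-\mathfrak c_n(u^*)\}\mathbb I_{(0,u^*]}$, where $u^*$ minimizes $\mathfrak c_n$ on $[0,\epsilon]$. In the other case, take $\varphi=0$.

Put $\varphi_i=\varphi(i/m)$ and $d_i=m\int_{(i-1)/m}^{i/m}\varphi-\varphi_i\ge0$. Then
$$mA_n=\sum_id_i+O_P(1),\qquad m\,\mathcal C_n(1/m)=d_1+\varphi_1+O_P(1).$$
Monotonicity gives $d_i\le\varphi_{i-1}-\varphi_i$ for $i\ge2$. Convexity gives $d_i\ge(\varphi_i-\varphi_{i+1})/2$ for $i\ge1$. Hence $\max(d_1,\varphi_1/2)\le\sum_i d_i\le d_1+\varphi_1$, and
$$\tfrac13\mathcal C_n(1/m)-O_P(1/n)\le A_n\le\mathcal C_n(1/m)+O_P(1/n).\tag{8}$$
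By reflection, the same bounds relate $B_n$ to $1-\mathcal C_n(1-1/m)$. Sufficiency now follows from (a).

If $\mathbb Q_{n,wqr}\rightsquigarrow\mathbb Q_{sp}$, then $n^{1/2}(A_n,B_n)$ is tight by (7). Take a subsequence along which it converges to some $(A,B)$, jointly with the values of both processes at $\alpha_1$ and $\alpha_2$. By (5), each $(1-\alpha_i)A-\alpha_iB$ is a difference of two centered Gaussian variables. So $A$ and $B$ are integrable with mean zero. They are nonnegative by (8), hence they vanish. The lower bound in (8) then gives $p_n=o_P(n^{-1/2})$. □

**Example 1 (the threshold is attained).** Let $\gamma\in(0,1)$, $q=2/(1-\gamma)$ and $d>q\gamma$. Let $\psi_1$ be the standard normal density on $\mathbb R^d$, and let $\psi_2$ be a smooth, compactly supported density vanishing near $0$. Put $g(u,\mathbf x)=\epsilon\psi_1(\mathbf x)(u+|\mathbf x|^q)^{-\gamma}$. For small $\epsilon$,
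$$g(u,\mathbf x)+\psi_2(\mathbf x)\Big\{1-\int g(u,\mathbf t)\,d\mathbf t\Big\}$$
is a positive density for $(U,\mathbf X)$, with $U$ uniform. Take $Y=\Phi^{-1}(U)$, treat the copula as known, and let $\mathbf x=0$.

The assumptions of Theorem 2(b) hold, and $\mathfrak c_n(u)\propto(u+t_n)^{-\gamma}$ with $t_n^{1-\gamma}=O_P(1/n)$. The function $u^{-\gamma}-(u+t_n)^{-\gamma}$ is nonnegative and nonincreasing, with integral $O_P(1/n)$, so its Riemann sums are also $O_P(1/n)$. Since $\sum_{i\le j}i^{-\gamma}=j^{1-\gamma}/(1-\gamma)+\zeta(\gamma)+O(j^{-\gamma})$, we get
$$A_n=(1-\gamma)|\zeta(\gamma)|\,m^{\gamma-1}+O_P(1/n),\qquad B_n=O_P(1/n).$$
The equivalence therefore holds exactly when $\gamma<1/2$. At $\gamma=1/2$, the limit of $\mathbb Q_{n,wqr}$ is shifted by $|\zeta(1/2)|(1-\alpha)/\{2\mathfrak h(\alpha)\}$. For $\gamma>1/2$, the error of the weighted estimator has order $n^{\gamma-1}$.

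**Example 2 (a bounded smooth density is not enough).** The set $\{i/m:m\ge64,\ 1\le i\le m^{2/3}\}$ lies in $(0,1/4]$ and has at most $t^{-5}$ points above $t$. On $(0,1/2]$, let $\psi$ be a sum of disjoint smooth unimodal bumps of height one, peaking at these points. Choose them so narrow that $\int_0^t\psi\le t^{10}$ and that $O(t^{-5})$ of them meet $[t,1/2]$. Set $\psi(1-u)=-\psi(u)$ and $c(u,v)=1+\psi(u)(v-1/2)$.

Split the Riemann sum of $\psi$ at a grid point next to $m^{-1/10}$. On the left, the sum exceeds the integral by at least $m^{-1/3}-O(1/m)$. On the right, up to $1/2$, the error is $O(m^{-1/2})$. So for $v\ne1/2$, $|A_n|$ is at least of order $n^{-1/3}$, and $\mathbb Q_{n,wqr}$ is not tight, by (7). The uniform expansion used in the proof of [16, Theorem 3] is thus an additional restriction, which cannot simply be dropped.

### 3.2. Convergence at the scale $1/n$

We add two assumptions.

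**(A2)** $\int_0^1\sup_{\eta\in\mathcal N}|\mathfrak c_\eta'(u)|\,du<\infty$.

**(A3)** The estimator $\theta_n$ is a function of the coordinatewise ranks. For each $s\in\{0,\ldots,d\}$, the map $t\mapsto\sqrt{c(\ldots,t,\ldots)}$, with $t$ in position $s$, is locally Lipschitz from $(0,1)$ to $L^2((0,1)^d)$.

The Lipschitz condition holds if $c$ is positive and $C^1$, and the Fisher information in $t$ is locally bounded. Define
$$\delta(\alpha)=\frac{(1-\alpha)\mathfrak c(0)-\alpha\mathfrak c(1)}{2\,\mathfrak c\{\Gamma(\alpha)\}}-\frac12 .$$
Let $(T_j)_{j\in\mathbb Z}$ be a random walk with $T_0=0$ and standard exponential increments. Let $\xi$ be an independent uniform variable on $(0,1)$, and let $\mathcal L_t$ be the law of $T_{\lceil t-\xi\rceil}$. For instance, $\mathcal L_{-1/2}$ is the equal mixture of a point mass at $0$ and the law of minus a standard exponential variable.

**Theorem 3.** Assume (A1)–(A3).

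(a) Let the levels $\alpha_1,\ldots,\alpha_p$ satisfy
$$\sum_{i=1}^ph_i\nabla_{\mathbf v}\Gamma(\alpha_i)\notin\mathbb Z^d\quad\text{for all }h\in\mathbb Z^p\setminus\{0\}.\tag{9}$$
Then the variables $nf_0\{Q(\alpha_i)\}\Delta_n(\alpha_i)$ converge in law, jointly with $\mathbb Q_{n,sp}$. Their limits have laws $\mathcal L_{\delta(\alpha_i)}$, and are independent of each other and of $\mathbb Q_{sp}$.

(b) Let $f_0$ be $C^1$, and let $I\subset(0,1)$ be a compact interval of positive length. Suppose that $\max_I|\delta|$ is not an integer, put $r=\lceil\max_I|\delta|\rceil$, and suppose that $\{\alpha\in I:|\delta(\alpha)|=r-1\}$ is Lebesgue null. Set $\lambda=\int_I\mathbb I(|\delta|>r-1)\,d\Gamma$. Then, for all real $t$,
$$P\Big[n\sup_{\alpha\in I}f_0\{Q(\alpha)\}|\Delta_n(\alpha)|\le\log n+(r-1)\log\log n+t\Big]\to\exp\Big\{-\frac{\lambda e^{-t}}{(r-1)!}\Big\}.$$

*Proof.* **Step 1: location of $l$.** Define
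$$e(u,\eta)=\tfrac12\big[\{1-\mathcal C_\eta(u)\}\mathfrak c_\eta(0)-\mathcal C_\eta(u)\mathfrak c_\eta(1)-\mathfrak c_\eta(u)\big],\qquad
\rho_m(u,\eta)=\int_0^u(\langle mt\rangle-\tfrac12)\mathfrak c_\eta'(t)\,dt .$$
We have $a_j-b_j=\{a_j(S_n-1)-(S_j-a_j)\}/S_n$. So (3) gives, with $(u,\eta)=(j/m,\eta_n)$,
$$m(a_j-b_j)=e(u,\eta)-\rho_m(u,\eta)+\mathcal C_\eta(u)\rho_m(1,\eta)+O(1/m),\tag{10}$$
uniformly in $0\le j\le n$ and $\eta_n\in\mathcal N$. By (A2), the functions $\mathbb I_{[0,u]}\mathfrak c_\eta'$ form a compact subset of $L^1$. The functions $\langle m\,\cdot\rangle-1/2$ are bounded and tend weak-$*$ to zero. Hence $\rho_m\to0$ uniformly.

Since $e\{\Gamma(\alpha),\eta_0\}=\delta(\alpha)\mathfrak c\{\Gamma(\alpha)\}$, any integer $j=m\Gamma_n(\alpha)+t$ with $t$ bounded satisfies
$$m(b_j-\alpha)=\mathfrak c\{\Gamma(\alpha)\}\{t-\delta(\alpha)\}+o_P(1),$$
locally uniformly in $\alpha$. Put $\xi_n(\alpha)=k(\alpha)-m\Gamma_n(\alpha)\in[0,1)$. For each $\varepsilon>0$ and each compact set of levels, it follows that, with probability tending to one, all these levels satisfy
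$$\lceil\delta(\alpha)-\xi_n(\alpha)-\varepsilon\rceil\le l(\alpha)-k(\alpha)\le\lceil\delta(\alpha)-\xi_n(\alpha)+\varepsilon\rceil.\tag{11}$$

**Step 2: decoupling the spacings from the ranks.** Fix a coordinate $s$ of $(U_i,\mathbf V_i)$, with order statistics $W_{(j)}$, and a compact interval $J\subset(0,1)$. Let $L=\lfloor n^{1/4}\rfloor$. A *block* is a set $\{iL,\ldots,iL+L\}\subset mJ$.

In each block, move the $L-1$ inner order statistics to equally spaced positions between the two outer ones, and change nothing else. Call the resulting sample $\mathcal W$. It has the same ranks as the original sample, and the largest displacement is $D_n=O_P(L\log n/n)$. Let $\mathcal E$ record, for each block, the $L$ original spacings divided by their sum. The original sample is a function of $(\mathcal W,\mathcal E)$.

By the Markov property of uniform order statistics, the blocks of $\mathcal E$ are independent, uniform on the simplex, and independent of column $s$ of $\mathcal W$. Define a law $P^*$ by generating column $s$ as usual, and then drawing the other coordinates of each observation from their conditional law given the *moved* value. Under $P^*$, $\mathcal E$ is independent of all of $\mathcal W$.

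Squared Hellinger distances are subadditive over products. So by (A3), given column $s$, the total variation distance between $P$ and $P^*$ is at most $\min(1,Kn^{1/2}D_n)$, for a constant $K$. This tends to zero in probability, hence $\|P-P^*\|_{TV}\to0$. We may therefore compute limits under $P^*$.

Let $\mathbf q_n$ be any finite vector of values of $\mathbb Q_{n,sp}$. Computing it from $\mathcal W$ leaves $\theta_n$ unchanged. It changes $\mathbf F_n(\mathbf x)$ by at most $L/m$, $k$ by $O_P(L)$, and $U_{(k)}$ by $O_P(L\log n/n)$. Thus $\mathbf q_n$ is a function of $\mathcal W$ up to $o_P(1)$.

**Step 3: the variables $\xi_n(\alpha_i)$ become uniform.** Fix $h\in\mathbb Z^p\setminus\{0\}$. By (9), $\omega=\sum_ih_i\partial_{v_s}\Gamma(\alpha_i)\notin\mathbb Z$ for some $s\ge1$. Apply Step 2 to this coordinate, with $v_s=F_s(x_s)$ interior to $J$.

With probability tending to one, $v_s$ lies between the outer values of a block, at some relative position $\tau\in(0,1)$. Given $\mathcal W$, the count $N=mF_{ns}(x_s)$ is a fixed multiple of $L$ plus a Binomial$(L-1,\tau)$ variable, while all other components of $\eta_n$ are fixed. Hence $m\sum_ih_i\Gamma_n(\alpha_i)=\Psi(N)$, where the function $\Psi$ is determined by $\mathcal W$. By (A1), $\Psi(j+1)-\Psi(j)=\omega+o_P(1)$ uniformly on the block.

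Let $\sigma_n$ be the largest atom of this binomial law. By unimodality, $\sigma_n$ is the total variation distance between the conditional laws of $N$ and $N+1$. Therefore
$$|1-e^{2\pi\mathrm i\omega}|\,\big|E^*\big(e^{2\pi\mathrm i\Psi(N)}\mid\mathcal W\big)\big|\le2\sigma_n+o_P(1).$$

Unconditionally, $N$ is Binomial$(n,v_s)$. This law is unimodal with atoms $O(n^{-1/2})$, so each residue modulo $L$ has probability $O(1/L)$. For fixed $t>0$, the conditional Markov inequality gives
$$P^*(L\tau\le t)\le2P^*(N\bmod L\le2t)\to0 .$$
The same argument applies to $1-\tau$. Thus $L\tau(1-\tau)\to\infty$ and $\sigma_n\to0$ in probability.

It follows that $E[g(\mathbf q_n)\exp\{2\pi\mathrm i\sum_ih_i\xi_n(\alpha_i)\}]\to0$ for every bounded Lipschitz $g$ and every $h\ne0$. So the $\xi_n(\alpha_i)$ converge to independent uniform variables, independent of the limit of $\mathbf q_n$. By (11), with probability tending to one,
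$$l(\alpha_i)-k(\alpha_i)=\lceil\delta(\alpha_i)-\xi_n(\alpha_i)\rceil .$$

**Step 4: proof of (a).** Apply Step 2 with $s=0$, and with $J$ containing the relevant values of $\Gamma$ in its interior. The functions $k$ and $l$ are now determined by $\mathcal W$.

Under $P^*$, represent $\mathcal E$ by the increments of a walk $(T_j)$ independent of $\mathcal W$, normalized within each block. The increment of the walk over a block is Gamma$(L)$, and the increment of $U_{(j)}$ is Beta$(L,m-L)$. By Chernoff's bound, the former and $n$ times the latter both equal $L\{1+O_P(n^{-1/10})\}$, uniformly over blocks. Hence, uniformly in the levels considered,
$$n\{U_{(l)}-U_{(k)}\}=(T_l-T_k)\{1+O_P(n^{-1/10})\}.\tag{12}$$
Condition (9) forces the $\alpha_i$ to be distinct, so their index windows are disjoint with probability tending to one. Condition on $\mathcal W$, use Step 3, and apply the mean value theorem to $F_0^{-1}$. This gives (a) jointly with $\mathbf q_n$. Tightness of $\mathbb Q_{n,sp}$ completes the proof of (a).

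**Step 5: proof of (b).** Relation (12) does not use (9). Both estimators are uniformly within $O_P(n^{-1/2})$ of $Q$ on $I$, and $f_0$ is $C^1$. So it suffices to prove the result for $\max_I|T_l-T_k|$.

By (11), $|l-k|\le r$ on $I$ with probability tending to one. Let $\mathcal J_n$ be the set of $j$ such that $\{k(\alpha),l(\alpha)\}=\{j,j+r\}$ for some $\alpha\in I$. For small $\varepsilon$, (11) has three further consequences on $I$:

- If $|l-k|=r$, then $|\delta(\alpha)|\ge r-1-\varepsilon$.
- If $\delta(\alpha)\ge r-1+2\varepsilon$ and $m\Gamma_n(\alpha)=j$, then $(k,l)=(j,j+r)$.
- If $\delta(\alpha)\le-(r-1)-2\varepsilon$ and $m\Gamma_n(\alpha)=j-1+\varepsilon$, then $(k,l)=(j,j-r)$.

The first bounds $|\mathcal J_n|$ from above. The other two bound it from below, since they concern sets of levels at a positive distance from each other. As $\Gamma_n\to\Gamma$ uniformly on $I$, counting grid points and letting $\varepsilon\downarrow0$ gives $|\mathcal J_n|/n\to\lambda$ in probability.

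Put $x_n=\log n+(r-1)\log\log n+t$. The probability that some window of length less than $r$ has an increment above $x_n$ is $O(nx_n^{r-2}e^{-x_n})=o(1)$. For windows of length $r$,
$$\kappa_n:=P(T_r>x_n)\sim\frac{e^{-t}}{n(r-1)!}.$$
Two distinct overlapping windows have increments $G+G'$ and $G+G''$, where $G,G',G''$ are independent gamma variables of shapes less than $r$. For fixed $M$, the probability that both exceed $x_n$ is at most
$$P(G>x_n-M)+\kappa_nP(G''>M).$$
The first term is $o(\kappa_n)$ and $M$ is arbitrary, so this probability is $o(\kappa_n)$.

We now use Arratia et al. [1, Theorem 1]. If each event $E_j$ of a finite family is independent of the events outside a neighborhood $\mathcal B_j\ni j$, then
$$\Big|P\Big(\bigcap_jE_j^c\Big)-e^{-\sum_jP(E_j)}\Big|\le\sum_j\sum_{i\in\mathcal B_j}P(E_i)P(E_j)+\sum_j\sum_{i\in\mathcal B_j\setminus\{j\}}P(E_i\cap E_j).$$
Apply this given $\mathcal W$, with $E_j=\{T_{j+r}-T_j>x_n\}$ for $j\in\mathcal J_n$, and $\mathcal B_j=\{i\in\mathcal J_n:|i-j|<r\}$. The bound is $O(n\kappa_n^2)+o(n\kappa_n)=o(1)$, while $|\mathcal J_n|\kappa_n\to\lambda e^{-t}/(r-1)!$. □

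**Remark 2.** For one level, (9) says that some $\partial_{v_s}\Gamma(\alpha)$ is irrational. If one of these derivatives is a nonconstant analytic function of $\alpha$, only countably many levels are excluded. The condition cannot be omitted. For the independence copula taken as known, $l-k=\lceil n\alpha\rceil-\lceil m\alpha\rceil$ is nonrandom and takes each of the values $0$ and $-1$ infinitely often.

### 3.3. Mean integrated squared errors

Let $w\ge0$ be a nonzero $C^2$ function with compact support in $(0,1)$, and set $\mathcal R(\hat Q)=E\int(\hat Q-Q)^2w$. We assume the following.

**(A4)** $E(Y^4)<\infty$ and $f_0$ is $C^1$. The functions $\mathfrak c_\eta(u)$ and $\mathcal C_\eta(u)$ are $C^2$ on $(0,1)\times\mathcal N$, and (A2) also holds for $\nabla_\eta\mathfrak c_\eta'$. Each moment of $n^{1/2}|\theta_n-\theta_0|$ is bounded in $n$, and $nE(\theta_n-\theta_0)$ converges.

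The conditions on $\theta_n$ in (A1), (A3) and (A4) hold, for example, if $\theta_n$ is consistent and is a fixed bounded function of the empirical Kendall's taus, of class $C^2$ near their true values. Indeed, these taus are bounded unbiased U-statistics.

Put $z_y=(F_0(y),\eta_0)$ and $Z_{n,y}=(F_{n0}(y),\eta_n)-z_y$. By (A1) and (A4), the limits $\beta_y=\lim nE(Z_{n,y})$ and $\Sigma_y=\lim nE(Z_{n,y}Z_{n,y}^\top)$ exist, and both sequences are bounded uniformly in $y$. Let
$$\chi_y(\alpha)=\{y-Q(\alpha)\}w(\alpha),\qquad \phi_y(u,\eta)=\chi_y\{\mathcal C_\eta(u)\}.$$
For a $C^1$ function $g(u,\eta)$, define the linear functional
$$\Lambda(g)=\int\Big[g\big\{\beta_y^\top\nabla\phi_y+\tfrac12\operatorname{tr}(\Sigma_y\nabla^2\phi_y)\big\}+\nabla g^\top\Sigma_y\nabla\phi_y\Big](z_y)\,dy .$$

Finally, let $Q_{n,sp}^-(\alpha)=Y_{(k(\alpha)-1)}$. For almost every $\alpha$, this is what one obtains by applying the plug-in method to $-Y$ at level $1-\alpha$, with the reflected fitted copula, and changing the sign. The same operation leaves $Q_{n,wqr}$ unchanged for almost every $\alpha$.

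**Theorem 4.** Assume (A1), (A2) and (A4). With $e$ as in (10),
$$n^2\{\mathcal R(Q_{n,wqr})-\mathcal R(Q_{n,sp})\}\to2\Lambda(e)+\int_0^1\frac{\delta^2w}{(f_0\circ Q)^2}.\tag{13}$$
If, in addition, $\mathfrak c_\eta(0)=\mathfrak c_\eta(1)=0$ on $\mathcal N$, then
$$n^2\Big[\mathcal R(Q_{n,wqr})-\tfrac12\{\mathcal R(Q_{n,sp})+\mathcal R(Q_{n,sp}^-)\}\Big]\to-\frac14\int_0^1\frac{w}{(f_0\circ Q)^2}.\tag{14}$$
In that case, for at least one of the responses $Y$ and $-Y$ (with $w$ reflected), the weighted estimator has strictly smaller risk than the plug-in estimator for all large $n$.

*Proof.* Let $\Omega_n=\{\sup_y|Z_{n,y}|\le n^{-1/4}\}$. By (A4) and the Dvoretzky–Kiefer–Wolfowitz inequality, $P(\Omega_n^c)$ decays faster than any power of $n$. All estimators are bounded by $\max_i|Y_i|$, so $\Omega_n^c$ contributes $o(n^{-2})$ to the risks, by the Cauchy–Schwarz inequality. We work on $\Omega_n$, with $n$ large.

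Write $j=mF_{n0}(y)$. A difference of two squared errors is the integral of $2\{y-Q(\alpha)\}$ between the two estimates. So (1) and Fubini's theorem give
$$\int\{(Q_{n,wqr}-Q)^2-(Q_{n,sp}-Q)^2\}w=2\int\!\!\int_{b_j}^{a_j}\chi_y(\alpha)\,d\alpha\,dy .\tag{15}$$
The densities $\mathfrak c_\eta$ are uniformly bounded and $a_j-b_j=O(1/m)$. Hence only $y$ in a fixed compact set contributes, and $j/m$ then stays in a compact subset of $(0,1)$.

On such a subset, integration by parts gives $\rho_m(u,\eta)=\rho_m(1/2,\eta)+O(1/m)$. Thus (10) reads $m(a_j-b_j)=e_m(z_y+Z_{n,y})+O(1/m)$, where
$$e_m(u,\eta)=e(u,\eta)-\rho_m(1/2,\eta)+\mathcal C_\eta(u)\rho_m(1,\eta).$$
The compactness argument of Step 1 also applies to $\nabla_\eta\mathfrak c_\eta'$, so $e_m\to e$ in $C^1$ on compact sets.

Next, $\phi_y(z_y)=0$, and $\chi_y'(\alpha_y)=-(w/\mathfrak h)(\alpha_y)$ at $\alpha_y=Q^{-1}(y)$. Expanding the inner integral of (15) around $a_j$ therefore gives, uniformly on $\Omega_n$,
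$$m^2\int_{b_j}^{a_j}\chi_y=m\,(e_m\phi_y)(z_y+Z_{n,y})+\tfrac12e(z_y)^2(w/\mathfrak h)(\alpha_y)+o(1).$$
Expand $e_m$ to first order and $\phi_y$ to second order at $z_y$. The remainder in their product is $o(|Z_{n,y}|^2)$. So the expectation of the first term converges boundedly to the integrand of $\Lambda(e)$. Integrating over $y$, and substituting $y=Q(\alpha)$ in the second term, proves (13).

For $Q_{n,sp}^-$, replace $b_j$ by $a_{j+1}$. Since $m(a_j-a_{j+1})=-\mathfrak c_n(j/m)+O(1/m)$, the same argument gives
$$n^2\{\mathcal R(Q_{n,sp}^-)-\mathcal R(Q_{n,sp})\}\to-2\Lambda(g)+H,$$
where $g(u,\eta)=\mathfrak c_\eta(u)$ and $H=\int w/(f_0\circ Q)^2$. When the boundary values vanish, $e=-g/2$ and $\delta=-1/2$, so the limit in (13) is $-\Lambda(g)+H/4$. Subtracting half of the last display from (13) gives (14). The two scaled risk differences averaged in (14) both converge, so at least one has a negative limit. □

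### 3.4. Usual copula families

In the table, $\kappa>0$, $\mu$ and the omitted normalizing constants are smooth functions of $\eta$. For the two elliptical families, the correlation matrix is nonsingular and at least one correlation parameter between the response and a covariate is nonzero. For the Gumbel family, $\ell=(z^\theta+\kappa)^{1/\theta}$.

| Family | $z$ | $\mathfrak c_\eta$ is proportional to | Envelope |
|---|---|---|---|
| Gaussian | $\Phi^{-1}(u)$ | $e^{-\kappa(z-\mu)^2}$ | $e^{-\epsilon z^2}$ |
| Student, $\nu$ fixed | $t_\nu^{-1}(u)$ | $(\nu+z^2)^{(\nu+1)/2}\{\kappa+(z-\mu)^2\}^{-(\nu+d+1)/2}$ | $(1+z^2)^{-1}$ |
| Clayton, $\theta>0$ | $u$ | $z^{\theta d}(1+\kappa z^\theta)^{-1/\theta-d-1}$ | $z^{\epsilon-1}$ |
| Gumbel, $d=1$, $\theta>1$ | $-\log u$ | $e^{z-\ell}z^{\theta-1}\ell^{1-2\theta}(\ell+\theta-1)$ | $\min(z^{\epsilon-1},z^{-\epsilon-1})$ |
| Frank, $d=1$, $\theta\ne0$ | $u$ | $e^{-\theta z}(\kappa+e^{-\theta z})^{-2}$ | $1$ |

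Differentiation shows that $\partial_z\mathfrak c_\eta$ and its $\eta$-gradient are bounded on $\mathcal N$ by a multiple of the envelope, for some $\epsilon>0$. Each envelope is integrable in $z$, which gives (A2) and its counterpart in (A4).

Near each endpoint, and uniformly on $\mathcal N$, the density either is bounded away from zero or decreases to zero monotonically. This gives (4), with $K$ locally uniform in $\eta$. The Frank density is log-concave, so Theorem 1(a) applies to it.

When one argument of $c$ stays in a compact subset of $(0,1)$, the score in that argument is bounded, except in the Gaussian case, where it is linear in the other normal scores. The Fisher information is thus locally bounded, as needed for (A3). In all five families, some $\partial_{v_s}\Gamma$ is analytic, is not identically zero, and tends to zero as $\alpha\to0$. So Remark 2 applies.

For the Gaussian, Student and Gumbel families, both boundary values vanish and $\delta\equiv-1/2$. Under the stated conditions on $\theta_n$ and $F_0$, the two estimators are then *equal* with probability tending to $1/2$, at all but countably many levels. Moreover, Theorem 3(b) holds with $r=1$ and $\lambda$ equal to the length of $\Gamma(I)$, and (14) holds.

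## 4. Conclusion

With empirical margins and a common fitted copula, the bound $o_P(n^{-1/2})$ on the difference of the two estimators can be replaced by exact orders. Under the conditions of Theorem 3, these are $1/n$ at a fixed level and $\log n/n$ on a compact interval of levels. Theorem 2 identifies when the first-order equivalence fails, and the plug-in estimator keeps its Gaussian limit in those cases.

This robustness is a reason to prefer the plug-in estimator. Smaller risk is not a general reason, by Theorem 4. That theorem does not conflict with the simulations of Kraus and Czado [7], where the two methods were fitted with different vine models.
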